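\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\sP}{\mathcal{SP}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\D}{\Delta}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\title{A Short Proof of the Optimal Noise-Adding Mechanism\\ in Additive Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a theorem of Geng, Ding, Guo and Kumar: to minimize a symmetric increasing cost over symmetric decreasing $(0,\delta)$-differentially private noise, it is enough to consider uniform distributions with an atom at the origin. One averaging inequality shows that every admissible noise distribution gives a set $S$ probability at most $\alpha+c|S|$, for constants with $\alpha+c\D=\delta$, where $\D$ is the query sensitivity. The distribution with atom $\alpha$ and density $c$ meets this bound on all centered intervals in its support, and the theorem follows. The proof uses no discretization or rearrangement, and assumes nothing about the continuity or growth of the cost. We also show that, for every $\delta\in(0,1)$, the theorem fails for the $\ell^2$ cost if the noise is not required to be decreasing.
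\end{abstract}

\section{Introduction}\label{sec:intro}

Differential privacy \citep{DMNS06} limits how much the distribution of a released statistic can depend on any one record. In the $(\epsilon,\delta)$ version of \citet{DKMMN06}, the probability of an event may change by a factor $e^\epsilon$ and an additive term $\delta$. When $\epsilon=0$, only the additive term remains.

A basic question is how little noise one can add to a query while meeting such a guarantee. \citet{GVeps} showed that staircase noise is optimal when $\delta=0$. For $\epsilon=0$, \citet{GVapprox} studied integer-valued queries, and \citet{GDGK19} studied real-valued ones. The main theorem of the latter paper reduces the optimization over symmetric decreasing noise to a one-parameter family: a uniform distribution plus an atom at the origin. Its proof characterizes privacy within this class, approximates the noise by step densities, and rearranges those densities three times. We know of no other published proof of the theorem.

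\citet{AR23} derive optimality results for private noise from anti-concentration and stochastic dominance, and our proof has the same outline. Their Theorem~16, specialized to $\epsilon=0$, requires each shift $d$ to change probabilities by at most $\delta|d|/\D$. This excludes atoms, so it does not give the theorem considered here. \citet{SLW23} optimize $(\epsilon,\delta)$-private noise numerically and find cases where monotone noise is suboptimal.

The closest classical result is the inequality of \citet{Gauss} between a tail probability and the second moment of a unimodal distribution. It has the same extremal distributions. See \citet{Puk94} and \citet{IKH23} for proofs, and \citet{Sel96} for general costs. The idea of comparing a decreasing density with a flat one, or equivalently a distribution function with a tangent line, goes back to this literature.

\subsection{Our Contributions}

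We prove the main theorem of \citet{GDGK19} under its original hypotheses, using no result beyond Tonelli's theorem. The simplification comes from integrating the monotonicity hypothesis over all shifts. This compares the noise directly with Lebesgue measure, so we never need to construct its density or modify it.

Two further ingredients are borrowed. Testing the privacy constraint on a half-line comes from \citet{GDGK19}. Maximizing a signed measure on the set where it is nonnegative is the usual argument for the Neyman--Pearson lemma and the bathtub principle \citep{LL01}.

In their first footnote, \citet{GDGK19} expect the monotonicity hypothesis on the noise to be unnecessary. In a separate argument, we show that it cannot be removed.

\subsection{Organization}

Section~\ref{sec:formulation} states the problem, and Section~\ref{sec:result} contains the whole proof. Section~\ref{sec:application} recovers the optimal noise for $\ell^p$ costs. Section~\ref{sec:comparison} compares the proof with earlier arguments, and Section~\ref{sec:nonmonotone} treats non-monotone noise.

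\section{Problem Formulation}\label{sec:formulation}

This section recalls the setting of \citet{GDGK19}. All subsets of $\R$ are Borel, and $|S|$ denotes the Lebesgue measure of $S$. We fix $\D>0$ and $0<\delta<1$.

\subsection{Background on Differential Privacy}

Two datasets are neighbors if one is obtained from the other by adding a record. The sensitivity $\D$ of a real-valued query $q$ is the largest value of $|q(D_1)-q(D_2)|$ over neighbors $D_1,D_2$.

\begin{definition}[$(0,\delta)$-differential privacy]
A mechanism $\mathcal K$ is $(0,\delta)$-differentially private if
$\Pr[\mathcal K(D_1)\in S]\le\Pr[\mathcal K(D_2)\in S]+\delta$
for all neighbors $D_1,D_2$ and all sets $S$.
\end{definition}

\subsection{Privacy Constraint on the Noise Distribution}

A noise-adding mechanism outputs $q(D)+X$, where the distribution $\p$ of $X$ does not depend on $D$. It is $(0,\delta)$-differentially private for all queries of sensitivity $\D$ exactly when
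\begin{equation}\label{eq:privacy}
|\p(S)-\p(S+d)|\le\delta\qquad\text{for all } S\subseteq\R \text{ and } |d|\le\D .
\end{equation}

\subsection{Utility Model}

Noise of value $x$ incurs a cost $\loss(x)\in\R$, subject to one assumption.

\begin{property}\label{prop:cost}
$\loss$ is even, and nondecreasing on $[0,\infty)$.
\end{property}

Since $\loss\ge\loss(0)$, the expected cost $V(\p):=\int_\R\loss(x)\,\p(dx)$ is well defined, possibly as $+\infty$.

\subsection{Optimization Problem}

The noise is required to be symmetric and decreasing in the following sense.

\begin{property}\label{prop:noise}
$\p(S)=\p(-S)$ for all $S\subseteq\R$, and $\p(S)\ge\p(S+a)$ for all $S\subseteq[0,\infty)$ and $a\ge0$.
\end{property}

The problem is to minimize $V$ over the set $\sP$ of probability distributions that satisfy \eqref{eq:privacy} and Property~\ref{prop:noise}.

\section{Main Result}\label{sec:result}

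We first bound the probability that admissible noise can give to a set. The main result, Theorem~\ref{thm:main}, follows by applying this bound to the sublevel sets of the cost.

\begin{theorem}\label{thm:bound}
For every $\p\in\sP$ there are $\alpha\ge0$ and $c>0$ with $\alpha+c\D=\delta$ such that
\[
\p(S)\le\alpha+c|S|\qquad\text{for all bounded } S\subseteq\R .
\]
\end{theorem}

\begin{proof}
Let $I=(-\frac\D2,\frac\D2)$. Taking $S=(-\frac\D2,\infty)$ and $d=\D$ in \eqref{eq:privacy} gives $\p(I)\le\delta$.

For bounded sets $A\subseteq[0,\frac\D2)$ and $B\subseteq[\frac\D2,\infty)$, Property~\ref{prop:noise} gives
\begin{equation}\label{eq:average}
\p(A)\,|B|=\int_0^\infty\p\bigl(A\cap(B-a)\bigr)\,da
\;\ge\;\int_0^\infty\p\bigl((A+a)\cap B\bigr)\,da=|A|\,\p(B).
\end{equation}
Both equalities are Tonelli's theorem: a point $x\in A$ is counted in the first integral for $a\in B-x$, and a point $y\in B$ in the second for $a\in y-A$.

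Let $c\ge 0$ be the infimum of $\p(A)/|A|$ over such $A$ with $|A|>0$. Then $\p(A)\ge c|A|$ by definition, and $\p(B)\le c|B|$ by \eqref{eq:average}. By symmetry, $\p-c|\cdot|$ is nonnegative on subsets of $I$ and nonpositive on bounded sets outside $I$. Hence every bounded $S$ satisfies
\[
\p(S)-c|S|\;\le\;\p(I)-c|I|\;\le\;\delta-c\D\;=:\;\alpha .
\]
Taking $S=\emptyset$ shows that $\alpha\ge0$. Taking a bounded $S$ with $\p(S)>\delta$ shows that $c\ne0$.
\end{proof}

For $\alpha\in[0,\delta)$, put
\begin{equation}\label{eq:family}
c=\frac{\delta-\alpha}{\D},\qquad R=\frac{1-\alpha}{2c},\qquad J=[-R,R],
\end{equation}
and let $\p_\alpha$ consist of an atom of mass $\alpha$ at the origin and the constant density $c$ on $J$. Its total mass is $\alpha+2cR=1$.

\begin{theorem}[Theorem 2 of \citealp{GDGK19}]\label{thm:main}
For all $\D>0$, all $0<\delta<1$, and every cost with Property~\ref{prop:cost},
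\[
\inf_{\p\in\sP}V(\p)=\inf_{\alpha\in[0,\delta)}V(\p_\alpha).
\]
\end{theorem}

\begin{proof}
We first check that $\p_\alpha\in\sP$. It has Property~\ref{prop:noise}, because its atom is at the origin and its density is even and nonincreasing on $[0,\infty)$. For $|d|\le\D$, the sets $J\setminus(J-d)$ and $(J-d)\setminus J$ each have length at most $|d|$, so
\[
|\p_\alpha(S)-\p_\alpha(S+d)|
\le\alpha+c\,\bigl|\,|S\cap J|-|S\cap(J-d)|\,\bigr|
\le\alpha+c\D=\delta .
\]

Now let $\p\in\sP$, and take $\alpha$ and $c$ from Theorem~\ref{thm:bound}. Subtracting a constant, assume $\loss(0)=0$. For $u\ge0$, the set $S_u=\{x:\loss(x)\le u\}$ is a symmetric interval containing the origin. If it is bounded, then
\[
\p(S_u)\le\min\{1,\;\alpha+c|S_u|\}=\p_\alpha(S_u).
\]
Otherwise $S_u=\R$ and both probabilities equal $1$. Therefore
\[
V(\p)=\int_0^\infty\bigl(1-\p(S_u)\bigr)\,du
\;\ge\;\int_0^\infty\bigl(1-\p_\alpha(S_u)\bigr)\,du=V(\p_\alpha).\qedhere
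\]
\end{proof}

The choice of $\alpha$ does not depend on $\loss$. Thus, for each $\p\in\sP$, a single $\p_\alpha$ is at least as good as $\p$ for all costs at once.

\section{Applications}\label{sec:application}

For completeness, we recover the explicit optimum for $\ell^p$ costs by the calculation of \citet{GDGK19}.

\begin{corollary}[Theorem 3 of \citealp{GDGK19}]\label{cor:lp}
Let $\loss(x)=|x|^p$ with $p>0$. Then $V$ is minimized over $\sP$ by $\p_{\alpha^*}$, where $\alpha^*=\max\{0,(p+1)\delta-p\}$, and
\[
V(\p_{\alpha^*})=
\begin{cases}
\frac1{p+1}\bigl(\frac{\D}{2\delta}\bigr)^p, & \delta\le\frac p{p+1},\\[4pt]
(1-\delta)\bigl(\frac{(p+1)\D}{2p}\bigr)^p, & \delta>\frac p{p+1}.
\end{cases}
\]
\end{corollary}

\begin{proof}
By \eqref{eq:family},
\[
V(\p_\alpha)=\frac{(\D/2)^p}{p+1}\,\frac{(1-\alpha)^{p+1}}{(\delta-\alpha)^p},
\qquad
\frac{d}{d\alpha}\log V(\p_\alpha)=\frac{\alpha-(p+1)\delta+p}{(1-\alpha)(\delta-\alpha)}.
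\]
The minimum over $[0,\delta)$ is therefore at $\alpha^*$. Substitute this value and apply Theorem~\ref{thm:main}.
\end{proof}

For $p=2$, the lower bound is Gauss's inequality at the threshold $\D/2$.

\section{Comparison to Earlier Proofs}\label{sec:comparison}

The proof of \citet{GDGK19} has four stages, none of which is needed in Section~\ref{sec:result}.
\begin{enumerate}
\item It rules out atoms away from the origin (their Lemma~2). Inequality \eqref{eq:average} applies to the measure as given.
\item It characterizes privacy for all symmetric decreasing distributions (their Theorem~1), which requires identifying the worst set for each shift. We use one instance of \eqref{eq:privacy} for $\p$, and verify privacy only for $\p_\alpha$.
\item It replaces $\p$ by step densities and passes to the limit in the cost, following Lemma~20 of \citet{GVeps}. We make no approximation.
\item It flattens the tail, flattens the center, and finally enlarges the atom. We compare $\p$ with $\p_\alpha$ directly.
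\end{enumerate}

Avoiding the third stage also matters for generality, because that limit can fail for rapidly growing costs. Take $\loss(x)=e^{x^2}$ and a density proportional to $e^{-x^2}/(1+x^2)$, which is admissible for small $\D$. Its cost is finite. After averaging the density over cells of width $w$, the $k$-th cell contributes at least a constant times $e^{2kw^2/3}/k^2$, so every approximation has infinite cost. Section~\ref{sec:result} covers such costs with no change.

One could also adapt the proofs of Gauss's inequality. They start from a monotone density, a concave distribution function, or Khintchine's representation as a mixture of uniform distributions. One would first have to derive that structure from Property~\ref{prop:noise}, and then run the comparison. Inequality \eqref{eq:average} supplies the comparison straight from the hypothesis.

\section{Comparison to Non-Monotone Noise}\label{sec:nonmonotone}

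Finally, we show that a small periodic ripple lowers the noise power of $\p_\alpha$ while preserving privacy. Applied with $\alpha=\alpha^*$ from Corollary~\ref{cor:lp}, this shows that Theorem~\ref{thm:main} is false for $\loss(x)=x^2$ if monotonicity is dropped from Property~\ref{prop:noise}.

\begin{theorem}
For every $\alpha\in[0,\delta)$, there is a symmetric probability distribution $\Q$ satisfying \eqref{eq:privacy} with $\int x^2\,\Q(dx)<\int x^2\,\p_\alpha(dx)$.
\end{theorem}

\begin{proof}
Rescale so that $\D=1$. In \eqref{eq:family} we then have $c=\delta-\alpha$ and $R>\frac12$. Put
\[
\varphi(x)=(\cos2\pi x-\cos2\pi R)^2,\qquad f=c-\eta\varphi'',
\]
with $\eta>0$ so small that $f\ge c/2$ and $|f'|\le c/(4R)$ everywhere. The function $f$ is even, has period $1$, and integrates to $c$ over a period. Let $\Q$ have an atom $\alpha$ at the origin and density $f$ on $J$.

Since $\varphi$ and $\varphi'$ vanish at $\pm R$, integration by parts gives
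\[
\int_J\varphi''(x)\,dx=0,\qquad\int_Jx^2\varphi''(x)\,dx=2\int_J\varphi(x)\,dx>0 .
\]
So $\Q$ is a symmetric probability distribution with smaller noise power than $\p_\alpha$.

For $0\le d\le1$ and any set $S$,
\[
\Q(S)-\Q(S-d)\le\alpha+\int_{-R}^{-R+d}f(x)\,dx+\int_{-R+d}^{R}|f(x)-f(x-d)|\,dx .
\]
The first integral omits a length $1-d$ from a full period, so it is at most $c-(1-d)c/2$. In the second, $f(x-d)=f(x+1-d)$, so that integral is at most $2R(1-d)\cdot c/(4R)=(1-d)c/2$. The right side is therefore at most $\alpha+c=\delta$. Passing to the complement of $S$ bounds the absolute value of the left side, and replacing $S$ by $S+d$ covers shifts of the other sign.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Awan and Ramasethu(2023)]{AR23}
Jordan Awan and Aishwarya Ramasethu.
Optimizing noise for $f$-differential privacy via anti-concentration and stochastic dominance.
arXiv:2308.08343, 2023.

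\bibitem[Dwork et~al.(2006a)]{DKMMN06}
Cynthia Dwork, Krishnaram Kenthapadi, Frank McSherry, Ilya Mironov, and Moni Naor.
Our data, ourselves: privacy via distributed noise generation.
In \emph{EUROCRYPT}, pages 486--503, 2006a.

\bibitem[Dwork et~al.(2006b)]{DMNS06}
Cynthia Dwork, Frank McSherry, Kobbi Nissim, and Adam Smith.
Calibrating noise to sensitivity in private data analysis.
In \emph{Theory of Cryptography}, pages 265--284, 2006b.

\bibitem[Gauss(1823)]{Gauss}
Carl Friedrich Gauss.
Theoria combinationis observationum erroribus minimis obnoxiae, pars prior.
\emph{Commentationes Societatis Regiae Scientiarum Gottingensis Recentiores}, 5, 1823.

\bibitem[Geng and Viswanath(2016a)]{GVapprox}
Quan Geng and Pramod Viswanath.
Optimal noise adding mechanisms for approximate differential privacy.
\emph{IEEE Transactions on Information Theory}, 62(2):952--969, 2016a.

\bibitem[Geng and Viswanath(2016b)]{GVeps}
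Quan Geng and Pramod Viswanath.
The optimal noise-adding mechanism in differential privacy.
\emph{IEEE Transactions on Information Theory}, 62(2):925--951, 2016b.

\bibitem[Geng et~al.(2019)]{GDGK19}
Quan Geng, Wei Ding, Ruiqi Guo, and Sanjiv Kumar.
Optimal noise-adding mechanism in additive differential privacy.
In \emph{AISTATS}, PMLR 89, 2019. arXiv:1809.10224.

\bibitem[Ion et~al.(2023)]{IKH23}
Roxana A. Ion, Chris A. J. Klaassen, and Edwin R. van den Heuvel.
Sharp inequalities of Bienaym\'e--Chebyshev and Gau\ss\ type for possibly asymmetric intervals around the mean.
\emph{TEST}, 32(2):566--601, 2023.

\bibitem[Lieb and Loss(2001)]{LL01}
Elliott H. Lieb and Michael Loss.
\emph{Analysis}. American Mathematical Society, second edition, 2001.

\bibitem[Pukelsheim(1994)]{Puk94}
Friedrich Pukelsheim.
The three sigma rule.
\emph{The American Statistician}, 48(2):88--91, 1994.

\bibitem[Sellke(1996)]{Sel96}
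Thomas Sellke.
Generalized Gauss--Chebyshev inequalities for unimodal distributions.
\emph{Metrika}, 43:107--121, 1996.

\bibitem[Selvi et~al.(2023)]{SLW23}
Aras Selvi, Huikang Liu, and Wolfram Wiesemann.
Differential privacy via distributionally robust optimization.
arXiv:2304.12681, 2023.

\end{thebibliography}

\end{document}
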